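# Bounds on the Worst-Case Duality Gap of a Task Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communicating tasks are to be placed on $m$ heterogeneous processors joined by identical links, with nonnegative costs and no capacity constraints. Billionnet, Costa, and Sutter characterized when the Lagrangean relaxation of the assignment constraints has no duality gap. This paper bounds the gap on all instances. Let $\Gamma_m$ be the worst ratio of the optimum to the Lagrangean dual value. A randomized rounding procedure shows that $\Gamma_m\le 2-1.39/(m+4)$ for every $m\ge2$. A counting argument shows that $\Gamma_m>2-1.8/m$ for all sufficiently large $m$. The problem is also known as uniform metric labeling, for which the published bounds when $m\ge5$ are $2-2/m\le\Gamma_m\le2$. The exact value of $\Gamma_m$ is not determined.

Categories and Subject Descriptors: G.2.1 [**Discrete Mathematics**]: Combinatorics—*combinatorial algorithms*

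General Terms: Algorithms, Theory

Additional Key Words and Phrases: Duality gap, Lagrangean relaxation, randomized rounding, task allocation, uniform metric labeling

## 1. *Introduction*

The allocation of tasks in a distributed system must reconcile two aims: running each task on a processor that suits it, and keeping communicating tasks together. Billionnet, Costa, and Sutter [1] solve this problem by branch and bound, using a Lagrangean lower bound. Their Theorem 5.2 states that a dual solution leaves no duality gap exactly when a certain pseudo-Boolean equation is consistent. When the equation is inconsistent, that theorem does not limit the size of the gap.

We study the worst ratio $\Gamma_m$ of the optimum to the Lagrangean dual value, over instances with $m$ processors and nonnegative costs. The dual value equals that of the linear relaxation used by Kleinberg and Tardos [8] for uniform metric labeling. Their results give
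$$2-2/m\le\Gamma_m\le2 .$$
Chuzhoy [5] improved the upper bound for three and four labels, and a coupling of Li and Anantharam [9, Theorem 3] gives $\Gamma_m\le(m+1)/3$. For $m\ge5$ we know of no published improvement of either bound. The factor 2 is still reported as the best approximation ratio for the general problem in [2].

We improve both bounds by a term of order $1/m$:
$$2-\frac{1.8}{m}\;<\;\Gamma_m\;\le\;2-\frac{1.39}{m+4}.$$
The right inequality holds for every $m\ge2$ and comes with a randomized algorithm. The left one holds for all sufficiently large $m$. In particular, the classical example with ratio $2-2/m$ does not give the correct coefficient of $1/m$.

Section 2 defines the problem, and Section 3 identifies the dual value with the value of a linear program. Section 4 rounds this program and proves the upper bound. Section 5 proves the lower bound. Section 6 discusses a consequence and what remains open.

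## 2. *Problem Definition*

There are $n$ tasks and $m\ge2$ processors. Let

- $U$ be the set of pairs $[t,t']$, $t<t'$, of communicating tasks;
- $c_{tt'}\ge0$ be the cost paid when the tasks of $[t,t']\in U$ are on different processors;
- $q_{tp}\ge0$ be the cost of executing task $t$ on processor $p$.

With $z_+=\max(z,0)$, put
$$F(x)=\sum_{t,p}q_{tp}x_{tp}+\sum_{[t,t']\in U}c_{tt'}\sum_{p}(x_{tp}-x_{t'p})_+ .$$
The primal problem is
$$\mathrm{OPT}=\min\Big\{F(x):\ x\in\{0,1\}^{nm},\ \sum_p x_{tp}=1\ \ (t=1,\dots,n)\Big\}.\tag{2.1}$$
This is the program of [1], since $(x_{tp}-x_{t'p})_+=x_{tp}(1-x_{t'p})$ at Boolean points.

*Example* [8]. Take $m$ tasks, every two of which communicate at unit cost. Let $q_{tt}=m$, and let the other execution costs be zero. An allocation either pays some $q_{tt}$ or uses at least two processors. Hence $\mathrm{OPT}\ge m-1$.

## 3. *The Lagrangean Bound*

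Dualizing the assignment constraints gives
$$L(x,\pi)=F(x)+\sum_t\pi_t\Big(\sum_px_{tp}-1\Big),\qquad \mathrm{LD}^*=\max_{\pi\in\mathbb R^n}\ \min_{x\in\{0,1\}^{nm}}L(x,\pi).$$
We define $\Gamma_m$ as the least number such that $\mathrm{OPT}\le\Gamma_m\mathrm{LD}^*$ for every instance with $m$ processors.

Let $S_m=\{x\in\mathbb R_+^m:\sum_px_p=1\}$. For $x,y\in S_m$, let
$$d(x,y)=\sum_p(x_p-y_p)_+=\tfrac12\|x-y\|_1 .$$
The following lemma is a standard use of the Lovász extension (see [4]).

LEMMA 3.1.
$$\mathrm{LD}^*=\min_{x_1,\dots,x_n\in S_m}\ \sum_{t,p}q_{tp}x_{tp}+\sum_{[t,t']\in U}c_{tt'}\,d(x_t,x_{t'}).\tag{3.1}$$

PROOF. For $x\in[0,1]^{nm}$, let $x^\theta$ be the Boolean vector marking the entries greater than $\theta$. Then $L(x,\pi)=\int_0^1L(x^\theta,\pi)\,d\theta$. The inner minimum defining $\mathrm{LD}^*$ may therefore be taken over $[0,1]^{nm}$. Since $F$ is convex and piecewise linear, linear programming duality gives (3.1). □

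*Example (continued).* Spread task $t$ uniformly over the processors other than $t$. Every distance is $1/(m-1)$, so $\mathrm{LD}^*\le m/2$ and $\Gamma_m\ge2-2/m$.

## 4. *Approximate Solution to the Primal Problem*

We round a solution of (3.1) in two stages. First, one random processor is offered to all tasks. The tasks that refuse it are then allocated by a race between random clocks.

The first stage is one round of the procedure of [8], with a nonuniform threshold. Races of exponential clocks were used in [6] and [3]. Nonlinear transformations of the coordinates appear in [3] and [2], and [2] also raises the possibility of other clock distributions. Here the rate of each clock grows with time, at a speed matched to the first stage by the following function.

Put
$$\alpha=0.37,\qquad\kappa=\alpha^2/2=0.06845,\qquad\gamma=1-\alpha+\kappa=0.69845,$$
and $\beta=\alpha+\gamma\ln(\gamma/\kappa)=1.9923\ldots$ Define
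$$G(\xi)=\begin{cases}\xi,&0\le\xi\le\alpha,\\ 1-\gamma+\gamma e^{(\xi-\beta)/\gamma},&\alpha\le\xi\le\beta,\\ 1+\xi-\beta,&\xi\ge\beta,\end{cases}\qquad\quad h(\xi)=\int_0^\xi G(y)\,dy .$$
The function $G$ is continuous.

LEMMA 4.1. *We have $0<G'\le1$ wherever $G'$ exists. Moreover, for all $\xi\ge0$,*
$$0\le\xi-G(\xi)\le1,\qquad G(\xi)\ge0.42\,\xi,\qquad h(\xi)\ge\gamma G(\xi)+(1-\gamma)(\xi-1).$$

PROOF. The bounds on $G'$ are immediate. They show that $\xi-G(\xi)$ is nondecreasing, from $0$ to $\beta-1<1$.

The second inequality is clear on $[0,\alpha]$. On $[\alpha,\infty)$, the function $G(\xi)-0.42\xi$ is convex, and its minimum is at $\xi_1=\beta+\gamma\ln0.42<1.4$. There $G(\xi_1)=1-0.58\gamma>0.59>0.42\,\xi_1$.

Finally, let $\psi(\xi)=h(\xi)-\gamma G(\xi)-(1-\gamma)(\xi-1)$. Then $\psi(\alpha)=\kappa+1-\alpha-\gamma=0$. On the three successive intervals, $\psi'$ equals $\xi-1<0$, then $0$, then $G(\xi)-1\ge0$. Hence $\psi\ge0$. □

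Define $\delta$, $\rho$, and $P$ by
$$\frac1\delta=\frac1\gamma+\frac{2}{0.42\,m},\qquad\rho=\frac m{m+\delta},\qquad P(\xi)=\rho\,(\xi-G(\xi))\in[0,1].$$

Draw independently a uniform processor $A$, a uniform number $\theta\in(0,1)$, and exponential variables $V_1,\dots,V_m$ of mean 1. For a nonzero vector $\xi\in\mathbb R_+^m$, define a processor $f(\xi)$ as follows.

- If $\theta<P(\xi_A)$, then $f(\xi)=A$.
- Otherwise, let $T_p$ be the positive solution of
$$G(\xi_p)T_p+\tfrac12h(\xi_p)T_p^2=V_p,$$
with $T_p=\infty$ when $\xi_p=0$. Then $f(\xi)$ is the processor with the smallest $T_p$. Ties have probability zero.

The algorithm solves (3.1) and places each task $t$ on $f(mx_t)$, using the same random draws for all tasks.

We analyze $f$ on the set $\Omega=\{\xi\in\mathbb R_+^m:\sum_p\xi_p\ge m\}$. For $\xi\in\Omega$, write
$$Z=\sum_pG(\xi_p),\qquad Y=\sum_ph(\xi_p),\qquad C=m-\sum_pP(\xi_p),$$
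$$I_k=\int_0^\infty s^ke^{-Zs-Ys^2/2}\,ds .$$

LEMMA 4.2. *On $\Omega$, we have $CI_0\le\rho$ and $CI_1\le\rho I_0$.*

PROOF. Both $C$ and $I_0$ are nonnegative and nonincreasing in each coordinate. For the first inequality we may thus suppose that $\sum_p\xi_p=m$. Then
$$C=m-\rho(m-Z)=\rho(Z+\delta),$$
and Lemma 4.1 gives $Z\ge0.42m$ and $Y\ge\gamma Z$.

Integration by parts yields
$$ZI_0+YI_1=1,\qquad ZI_1+YI_2=I_0,\qquad ZI_2+YI_3=2I_1 .$$
(These relations underlie the classical continued fraction for the Mills ratio.) The last two give $I_0\le(Z+2Y/Z)I_1$. By the first,
$$\frac1{I_0}=Z+\frac{YI_1}{I_0}\ge Z+\frac1{Z/Y+2/Z}\ge Z+\delta .$$
Thus $CI_0\le\rho$.

For any $\xi\in\Omega$, the function $g(s)=e^{-Zs-Ys^2/2}$ satisfies $g(s+s')\le g(s)g(s')$ for $s,s'\ge0$. Therefore
$$I_1=\int_0^\infty\!\!\int_0^\infty g(s+s')\,ds\,ds'\le I_0^2,$$
and the second inequality follows from the first. □

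PROPOSITION 4.3. *For all $x,y\in S_m$ and every processor $p$,*
$$\Pr[f(mx)=p]\le2\rho\,x_p,\qquad\Pr[f(mx)\ne f(my)]\le2\rho\,d(x,y).$$

PROOF. For $\xi\in\Omega$, let $u_p(\xi)=\Pr[f(\xi)=p]$. Below, $G$, $G'$, and $h$ are evaluated at $\xi_p$.

The second stage is reached with probability $C/m$. Given this, $p$ wins with probability $w_p=GI_0+hI_1$. Hence
$$m\,u_p=\rho(\xi_p-G)+Cw_p .\tag{4.1}$$
Lemma 4.2 gives $mu_p\le\rho\xi_p+\rho hI_0$. Since $h\le\xi_pG\le\xi_pZ$ and $I_0\le1/Z$, we obtain $mu_p\le2\rho\xi_p$. This is the first inequality.

Next, $\partial I_0/\partial\xi_p\le-G'I_1$ and $\partial I_1/\partial\xi_p\le0$, so
$$\frac{\partial w_p}{\partial\xi_p}\le G'I_0+(1-G')GI_1 .$$
Differentiate (4.1), and use $w_p\ge GI_0$ and Lemma 4.2:
$$\begin{aligned}m\frac{\partial u_p}{\partial\xi_p}&=\rho(1-G')(1-w_p)+C\frac{\partial w_p}{\partial\xi_p}\\&\le\rho(1-G')(1-GI_0)+\rho G'+\rho(1-G')GI_0\;=\;\rho .\end{aligned}$$

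For fixed random draws, increasing $\xi_p$ increases $P(\xi_p)$ weakly and decreases $T_p$. It therefore either leaves $f$ unchanged or changes its value to $p$. The probability of a change is thus the increase of $u_p$, which is at most $\rho/m$ times the increase of $\xi_p$.

Let $z$ be the coordinatewise maximum of $x$ and $y$. Pass from $mx$ to $mz$ by increasing one coordinate at a time. This path stays in $\Omega$, and the total increase is $m\,d(x,y)$. Hence $\Pr[f(mx)\ne f(mz)]\le\rho\,d(x,y)$. The same bound holds with $y$ in place of $x$. Adding the two proves the second inequality. □

THEOREM 4.4. *For every instance with $m\ge2$ processors and nonnegative costs, the algorithm returns an allocation of expected cost at most $\big(2-\frac{1.39}{m+4}\big)\mathrm{LD}^*$. In particular,*
$$\Gamma_m\le2-\frac{1.39}{m+4}.$$

PROOF. By Lemma 3.1 and Proposition 4.3, the expected cost is at most $2\rho\,\mathrm{LD}^*$. We have
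$$2\rho=2-\frac2{m/\gamma+121/21},$$
and $1.39\,(m/\gamma+121/21)<1.9902\,m+8.01<2(m+4)$ for $m\ge2$. □

Once (3.1) is solved, the rounding uses $m+2$ random draws and $O(nm)$ operations on real numbers, counting exponentials and square roots as operations.

## 5. *Instances with a Large Duality Gap*

We first turn the ratio $\Gamma_m$ into a random labeling of a lattice. We then measure how often a processor loses the label when two other coordinates change. The difference $2-\Gamma_m$ is bounded above by a weighted sum of these rates, and a count of pairs of processors limits the rates.

Let $X_N=\{x\in\mathbb Z_+^m:\sum_px_p=N\}$, and let $e_p$ be the $p$th unit vector. A *move from $c$ to $b$*, where $b\neq c$, replaces $x\in X_N$ by $x+e_b-e_c\in X_N$. The next lemma uses the minimax argument of Karger et al. [7]. Labelings with property (i) are the Sperner-admissible labelings studied in [11].

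LEMMA 5.1. *For every $N\ge1$, there is a random map $f:X_N\to\{1,\dots,m\}$ such that*

(i) *$x_{f(x)}>0$ for all $x$;*

(ii) *$\Pr[f(x)\ne f(x')]\le\Gamma_m/N$ for every move $x\to x'$;*

(iii) *the law of $f$ is unchanged when the same permutation is applied to the coordinates and to the values.*

PROOF. Create a task for each $x\in X_N$. Its execution cost on $p$ is 0 if $x_p>0$, and 3 otherwise. Give the pairs related by a move arbitrary nonnegative communication costs with sum 1.

The vectors $x/N$ have cost $1/N$ in (3.1). Hence $\mathrm{OPT}\le\Gamma_m/N\le2$, and an optimal allocation satisfies (i). Since the communication costs were arbitrary, the minimax theorem gives a distribution satisfying (i) and (ii). Applying an independent uniform permutation gives (iii). □

Fix an integer $H\ge1$, put $R=2H$, and fix a probability vector $(\mu_0,\dots,\mu_R)$ with positive entries. Write
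$$\bar\mu_r=\sum_{j\ge r}\mu_j,\qquad M=\sum_{r=1}^R r\mu_r=\sum_{r=1}^R\bar\mu_r,\qquad D=\sum_{r=0}^H(H-r)\mu_r .$$
Take $N=\lfloor Mm\rfloor$ and $f$ as in Lemma 5.1. We let $m\to\infty$. Implied constants may depend on $H$ and $\mu$.

We consider only points with all coordinates at most $R$. For such a point, let $n_r$ count the coordinates equal to $r$, and let $Q_r$ count those that are at least $r$. The *profile* $Q=(Q_1,\dots,Q_R)$ has sum $N$ and determines the point up to a permutation. Let $\mathcal B$ be the set of integer vectors $Q$ with sum $N$ such that
$$1\le Q_r-\lfloor\bar\mu_rm\rfloor\le\sqrt m\qquad(r=1,\dots,R-1).$$
For large $m$, these vectors are profiles. Every point used below is a bounded number of moves away from a point with profile in $\mathcal B$. It therefore satisfies $n_r=\mu_rm+O(\sqrt m)$ for $r=0,\dots,R$. All estimates are uniform over these points.

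We repeatedly use the following consequence of (iii).

*Symmetry principle.* Consider a bounded number of points that agree outside a bounded set $J$ of coordinates. Let $\mathcal E$ be an event determined by their labels and invariant under permutations of the labels outside $J$. Then, for each $a\notin J$,
$$\Pr[\mathcal E\text{ occurs and }a\text{ is one of these labels}]=O(\Pr[\mathcal E]/m).\tag{5.1}$$
Indeed, the left side is the same for the $\Theta(m)$ processors outside $J$ having the same coordinate as $a$, and its sum over them is $O(\Pr[\mathcal E])$.

Let $x$ have profile $Q$. Let $a,b,c$ be distinct, with $x_a=r$, $x_b=i-1$, and $x_c=k$, where $1\le i,k\le R$. Put $x'=x+e_b-e_c$, and define
$$u_r(Q)=\Pr[f(x)=a],\qquad s_r^{ik}(Q)=\Pr[f(x)=a\ne f(x')].$$
These quantities are well defined by (iii), and $u_0=s_0^{ik}=0$ by (i).

A move $x\to x'$ from $c$ to $b$ is *irregular* if
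$$f(x)\ne f(x'),\qquad f(x)\ne c,\qquad f(x')\ne b .$$
A *transfer from $c$ to $b$* is a sequence of at most $R$ moves from $c$ to $b$.

LEMMA 5.2. *Each move is irregular with probability $O(m^{-2})$. Moreover,*
$$s_r^{ik}=O(m^{-2}),\qquad u_r=\frac rN+O(m^{-2}),$$
$$\sum_{r=1}^Rn_rs_r^{ik}=\frac1N+O(m^{-2}),\qquad 1-\frac{\Gamma_m}2\le\sum_{r=1}^RQ_rs_r^{rr}.\tag{5.2}$$

PROOF. The bound on $s_r^{ik}$ follows from (ii) and (5.1).

Consider a transfer from $x$ to $y=x+l(e_b-e_c)$. Choose a third processor $c'$ with $x_{c'}\ge l$, and put
$$z=x+l(e_b-e_{c'})=y+l(e_c-e_{c'}).$$
Since $f(z)$ cannot equal both $b$ and $c$,
$$\Pr[f(x)=c,\ f(y)=b]\le\Pr[f(x)=c\ne f(z)]+\Pr[f(y)=b\ne f(z)]=O(m^{-2}).\tag{5.3}$$
The last estimate follows from (ii) and (5.1), because $x_c=z_c$ and $y_b=z_b$.

For a single move $x\to x'$ from $c$ to $b$, inclusion–exclusion gives
$$\begin{aligned}\Pr[f(x)\ne f(x')]={}&\Pr[f(x)=c\ne f(x')]+\Pr[f(x)\ne b=f(x')]\\&-\Pr[f(x)=c,\ f(x')=b]+\Pr[\text{irregular}].\end{aligned}\tag{5.4}$$

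Take first $x_c=x_{c'}=r$, $x_b=r-1$, and $l=1$. Then $x$, $x'$, and $z$ have the same profile. Each of the first two terms on the right of (5.4) is at least $u_r-u_{r-1}$. By (5.3), the subtracted term is at most $2s_r^{rr}$. Hence
$$u_r-u_{r-1}\le\frac{\Gamma_m}{2N}+s_r^{rr}.\tag{5.5}$$
Multiply by $Q_r$ and sum over $r$. Since
$$\sum_rQ_r(u_r-u_{r-1})=\sum_rn_ru_r=1,\qquad\sum_rQ_r=N,$$
we obtain the inequality in (5.2).

By (5.5) and $\Gamma_m\le2$, each number $u_r-u_{r-1}-1/N$ is bounded above by $O(m^{-2})$. Their sum with weights $Q_r=\Theta(m)$ is zero, so each is $O(m^{-2})$ in absolute value. This proves the estimate for $u_r$.

Now take an arbitrary move. By that estimate, each of the first two terms in (5.4) is at least $1/N-O(m^{-2})$. The subtracted term is $O(m^{-2})$, and the left side is at most $2/N$. Thus the first two terms are $1/N+O(m^{-2})$, and the last is $O(m^{-2})$. Consequently,
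$$\sum_{a\ne b,c}\Pr[f(x)=a\ne f(x')]=\Pr[f(x)\ne b=f(x')]+O(m^{-2})=\frac1N+O(m^{-2}).$$
The left side differs from $\sum_rn_rs_r^{ik}$ by $O(m^{-2})$, which completes (5.2). □

LEMMA 5.3. *Let $x=x^0,x^1,\dots,x^l=y$ be a transfer from $c$ to $b$. Then $\Pr[f(x)=b\ne f(y)]=O(m^{-2})$. For $a\notin\{b,c\}$, both $\Pr[f(x)=a\ne f(y)]$ and $\Pr[f(x)=a,\ f(y)=b]$ equal*
$$\sum_{j=1}^l\Pr[f(x^{j-1})=a\ne f(x^j)]+O(m^{-3}).$$

PROOF. Let $\mathcal E$ be the event that some move is irregular or that $(f(x),f(y))=(c,b)$. By Lemma 5.2 and (5.3), $\Pr[\mathcal E]=O(m^{-2})$.

If no move is irregular, each change of label leaves $c$ or arrives at $b$. The label then never leaves $b$, which proves the first assertion. It also never arrives at $c$. Two changes would therefore force $f(x)=c$ and $f(y)=b$.

Outside $\mathcal E$ there is thus at most one change, and a change leaving $a$ arrives at $b$. The indicators of the two events in the second assertion then both equal the number of changes leaving $a$. These three bounded quantities also agree if $a$ never occurs as a label. By (5.1), the remaining event has probability $O(m^{-3})$. □

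Write $\langle\varphi\rangle$ for the mean of $\varphi(Q)$ over $Q\in\mathcal B$. Translating $\mathcal B$ by a bounded integer vector with sum zero replaces a fraction $O(m^{-1/2})$ of its elements. If $\varphi=O(m^{-2})$, such a translation therefore changes its mean by $o(m^{-2})$.

LEMMA 5.4. *Up to $o(m^{-2})$, the mean $\langle s_r^{ik}\rangle$ does not depend on $i$ or $k$.*

PROOF. Take distinct $a,b,c,c'$ with $x_a=r$, $x_b=i-1$, $x_c=k$, and $x_{c'}=k'$. Put $x'=x+e_b-e_c$ and $x''=x+e_b-e_{c'}$.

Suppose that $f(x)=f(x'')=a\ne f(x')$. If $f(x')\ne b$, the move $x\to x'$ is irregular. If $f(x')=b$, the move $x''\to x'$, which goes from $c$ to $c'$, is irregular. By Lemma 5.2 and (5.1), the supposed event has probability $O(m^{-3})$. The same holds with $c$ and $c'$ exchanged, so
$$s_r^{ik}(Q)=s_r^{ik'}(Q)+O(m^{-3}).\tag{5.6}$$

The profile $Q'$ of $x'$ is a translate of $Q$ by a vector depending only on $i$ and $k$. Also,
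$$u_r(Q')-u_r(Q)=s_r^{ki}(Q')-s_r^{ik}(Q).$$
Take means. Since $u_r-r/N$ and $s_r^{ki}$ are $O(m^{-2})$, we get $\langle s_r^{ki}\rangle=\langle s_r^{ik}\rangle+o(m^{-2})$. Together with (5.6), this proves the lemma. □

Put $\ell=\limsup_{m\to\infty}m(1-\Gamma_m/2)$. This number does not depend on $H$ or $\mu$.

PROPOSITION 5.5. *There are numbers $\nu_1,\dots,\nu_R\ge0$ such that*
$$\sum_{r=1}^R\mu_r\nu_r=M,\qquad\ell\le\frac1{M^2}\sum_{r=1}^R\bar\mu_r\nu_r,\tag{5.7}$$
*and, for all nonnegative integers $\tau_1,\dots,\tau_H$,*
$$\sum_{r=1}^H\tau_r\mu_r\nu_r-\nu_H\le\frac MD\sum_{r=1}^H\binom{\tau_r}2r\mu_r .\tag{5.8}$$

PROOF. Choose a sequence of values of $m$ along which $m(1-\Gamma_m/2)\to\ell$ and all the bounded quantities $N^2\langle s_r^{ik}\rangle$ converge. By Lemma 5.4, each limit depends only on $r$; call it $\nu_r$. Taking means and limits in (5.2) gives (5.7).

Now choose $Q$ uniformly in $\mathcal B$, independently of $f$. For each $Q$, fix a point $x$ with that profile and a processor $c$ with $x_c=2H$. Let $B=\{b:x_b\le H\}$. For $b\in B$, put
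$$x^{[b]}=x+(H-x_b)(e_b-e_c).$$
Let $K$ be the number of $b\in B$ with $f(x^{[b]})=b$.

In the sums below, we group the terms by the coordinates of the processors involved. Uniformly in $Q$, there are $(1+o(1))\mu_r\mu_jm^2$ ordered pairs of distinct processors with coordinates $r$ and $j$. Consider a transfer of $l$ units and a processor $a$ of coordinate $r$ that takes no part in it. By Lemma 5.3 and the remark on translations, each of the two probabilities concerning $a$ in that lemma has mean $l\nu_r/N^2+o(m^{-2})$.

For distinct $b,b'\in B$, let $x^{[bb']}$ be the result of both transfers. It belongs to $X_N$ because $x_c=2H$. If $K$ counts both $b$ and $b'$, then $f(x^{[bb']})$ differs from at least one of them. Summing over ordered pairs, we obtain
$$\mathbb E\binom K2\le\Big\langle\sum_{\substack{b,b'\in B\\ b\ne b'}}\Pr\big[f(x^{[b]})=b\ne f(x^{[bb']})\big]\Big\rangle\le\frac{D\nu_H}{M^2}+o(1).\tag{5.9}$$
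Here $b$ has coordinate $H$ throughout the second transfer, whose length is $H-x_{b'}$.

For $1\le r\le H$, let $W_r$ be the event $x_{f(x)}=r$. Lemma 5.2 gives $\Pr[W_r]=r\mu_r/M+o(1)$. Separate the contribution of $f(x)$ to $K$ from that of the other processors. Both assertions of Lemma 5.3 then give
$$\begin{aligned}\mathbb E[K\mathbf 1_{W_r}]&=\Big\langle\sum_{a:\,x_a=r}\Big(\Pr[f(x)=a=f(x^{[a]})]+\sum_{b\in B\setminus\{a\}}\Pr[f(x)=a,\ f(x^{[b]})=b]\Big)\Big\rangle\\&=\frac{r\mu_r}M+\frac{D\mu_r\nu_r}{M^2}+o(1).\end{aligned}$$

For every integer $\tau\ge0$ we have $(K-\tau)(K-\tau-1)\ge0$, that is,
$$\binom K2\ge\tau K-\binom{\tau+1}2 .$$
Apply this with $\tau=\tau_r$ on each of the disjoint events $W_r$. It follows that
$$\mathbb E\binom K2\ge\sum_{r=1}^H\Big(\frac{D\tau_r\mu_r\nu_r}{M^2}-\binom{\tau_r}2\frac{r\mu_r}M\Big)+o(1).$$
Comparison with (5.9) proves (5.8). □

It remains to choose $\mu$ so that (5.8) controls the sum bounding $\ell$.

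THEOREM 5.6. *For all sufficiently large $m$,*
$$\Gamma_m>2-\frac{1.8}m .$$

PROOF. We show that $\ell<0.9$. Put
$$y_1=13\ln\tfrac{20}{19},\qquad y_2=y_1+9\ln\tfrac{19}{16},\qquad y_3=y_2+7\ln\tfrac85,\qquad\eta=y_3+6\ln3 .$$
Then $y_1<0.667$, $y_2<2.214$, $y_3<5.504$, and $\eta>12.09$. Let $\tau(y)$ be the step function of Table I, with $\tau(\eta)=1$. Let $X$ be the random variable on $(0,\eta]$ with
$$\Pr[X>y]=\exp\Big(-\int_0^y\frac{dz}{5+\tau(z)}\Big)\qquad(0\le y<\eta).$$
It has an atom of mass $1/6$ at $\eta$.

TABLE I. THE FUNCTION $\tau$ AND THE LAW OF $X$

| Interval | $[0,y_1)$ | $[y_1,y_2)$ | $[y_2,y_3)$ | $[y_3,\eta)$ |
|---|---|---|---|---|
| Value of $\tau$ | 8 | 4 | 2 | 1 |
| Probability | 0.05 | 0.15 | 0.30 | 1/3 |

The integral of $\Pr[X>y]$ over each interval is $5+\tau$ times its probability. Hence
$$\mathbb EX=13(0.05)+9(0.15)+7(0.3)+6/3=6.1 .$$
The density of $X$ decreases on each interval, so each conditional mean is at most the midpoint. Therefore
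$$\mathbb E\Big[\binom{\tau(X)}2X\Big]\le28(0.05)(0.334)+6(0.15)(1.441)+(0.3)(3.859)<2.93 .\tag{5.10}$$

Take an integer $H\ge1$ and put $\varepsilon=\eta/H$. For the moment, let $\mu$ be the law of $\lceil X/\varepsilon\rceil$. Put $\tau_r=\tau((r-1)\varepsilon)$ for $1\le r\le H$, and $\tau_r=0$ for $r>H$. We claim that, for $1\le r\le H$,
$$\varepsilon\bar\mu_r<(5+2\varepsilon+\tau_r)\mu_r-\mathbf 1_{\{r=H\}}.\tag{5.11}$$
For $r<H$, we have $\mu_r/\bar\mu_r\ge1-e^{-\varepsilon/(5+\tau_r)}$, because $\tau$ is nonincreasing. The claim follows from $1/(1-e^{-z})\le1+1/z$ for $z>0$. For $r=H$, it follows from $\bar\mu_H=\mu_H\ge1/6$ and $\tau_H\ge1$.

Proposition 5.5 requires positive entries on $\{0,\dots,2H\}$. Replace $\mu$ by $(1-\zeta)\mu+\zeta\omega$, where $\omega$ is the probability vector on this set with $\omega_r$ proportional to $2^{-r}$. For small $\zeta>0$, the strict inequalities (5.11) persist. They now hold for $H<r\le2H$ as well, since there $\bar\mu_r\le2\mu_r$.

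Apply Proposition 5.5 to this vector. Multiply (5.11) by $\nu_r$, sum over $r$, and use (5.7) and (5.8):
$$\ell\le\frac1{\varepsilon M}\Big(5+2\varepsilon+\frac1{\varepsilon D}\sum_{r=1}^H\binom{\tau_r}2\,\varepsilon r\,\mu_r\Big).$$
Let first $\zeta\to0$ and then $H\to\infty$. We have $\varepsilon M\to6.1$ and $\varepsilon D\to\eta-6.1>5.99$. By bounded convergence, the sum tends to the expectation in (5.10). Thus
$$\ell\le\frac{5+2.93/5.99}{6.1}<\frac{5.49}{6.1}=0.9 .\qquad\square$$

## 6. *Concluding Remarks*

Theorems 4.4 and 5.6 give
$$1.39\le\liminf_{m\to\infty}m(2-\Gamma_m)\le\limsup_{m\to\infty}m(2-\Gamma_m)\le1.8 .$$
We have not shown that the limit exists. The instances of Section 5 come from a minimax argument, and no explicit threshold for $m$ is obtained.

The first stage of the rounding is essential to our analysis. The choice $G(\xi)=\xi$ removes that stage, but the last inequality of Lemma 4.1, taken at $\xi=1$, then forces $\gamma\le1/2$. The same calculation would give the coefficient 1 in place of 1.39.

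The lower bound also concerns other algorithms. Manokaran et al. [10] prove that, under the Unique Games Conjecture, metric labeling with a fixed label metric is NP-hard to approximate within any factor below the integrality ratio of its earthmover relaxation. For the uniform metric, that relaxation is (3.1). Under this conjecture, a proof of which is announced in [12], approximating (2.1) within $2-1.8/m$ is therefore NP-hard for each sufficiently large fixed $m$. Theorems 4.4 and 5.6 do not depend on the conjecture.
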